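# A lower bound for randomized Newton-type algorithms for monotone complementarity problems over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** Path-following algorithms over a symmetric cone of rank $r$ reduce the gap by a factor $\epsilon$ with $O(\sqrt r\log(1/\epsilon))$ Newton systems. We ask whether a new search direction, helped by randomization and unlimited side computation, can make the dependence on the rank polylogarithmic. For monotone linear complementarity problems whose data are accessed only through Newton systems, it cannot. On every symmetric cone of rank $r$, halving the gap from an exactly central point takes $\Omega((r/q)^{1/4}/\log^{5/4}r)$ exactly solved systems in the worst case, with arbitrary scalings and $q$ simultaneous right-hand sides each. If the solver may leave an inverse-polynomial relative residual, then $\tilde\Omega(r^{1/4}\sqrt{\log(1/\epsilon)})$ single solves are needed for $e^{-\sqrt r}\le\epsilon\le1/2$. In that model the speed-up over path-following is therefore at most quadratic, up to logarithms. For such solvers and large rank, we also determine the dependence on a condition number up to logarithmic factors. The model excludes transposed systems, and the hard problems are not linear optimization problems.

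**Keywords:** Symmetric cone, monotone complementarity problem, Darvay's technique, randomized algorithm, oracle complexity.

## 1. INTRODUCTION

Nesterov and Todd [17] extended primal-dual interior-point methods (IPMs) to symmetric cones, and Faybusovich [12] treated monotone linear complementarity problems (LCPs) over these cones by means of Jordan algebras. Darvay [7] produced new search directions by transforming the centering equation before linearizing it. Kheirfam [13] combined the square-root transformation with a predictor-corrector scheme in the spirit of [15]. Although the directions differ, these methods share the bound $O(\sqrt r\log(1/\epsilon))$. Observed iteration counts grow far more slowly with $r$, and one may hope that the right direction would make this provable.

The classical lower bounds do not exclude this, since they concern particular methods or trajectories. Todd and Ye [22] obtained $\Omega(r^{1/3})$ iterations for a class of long-step algorithms. Deza et al. [10] made the central path take nearly $\sqrt r$ sharp turns. Allamigeon et al. [1, 2] showed that methods which follow a central path are not strongly polynomial. An algorithm could leave the path, combine all its earlier directions, or use random right-hand sides, as the method of Lee and Sidford [14] does.

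Lower bounds for arbitrary algorithms are known when the data are accessed by matrix-vector products [6, 9, 19, 20, 23]. They do not apply to an algorithm that solves a linear system in one step. In second-order oracle bounds such as [3], the nonlinear function is hidden. For an IPM the nonlinear object, the cone, is known, and only the linear data are hidden.

Motivated by the corrector step of [13], we regard a Newton step as the intersection of the feasible affine space with a plane chosen by the algorithm. We let the algorithm choose these planes adaptively and at random, and we count only the intersections. For monotone LCPs over any symmetric cone we prove the following.

- Halving the gap takes $\tilde\Omega((r/q)^{1/4})$ exact Newton systems with $q$ simultaneous right-hand sides (Theorem 11). Polynomially many systems are thus needed even for $q=r^{0.99}$.
- If the solver may leave a small residual, the square root of the path-following bound is a lower bound, up to logarithms, for $\log(1/\epsilon)\le\sqrt r$ (Theorem 12).
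- For such solvers and large rank, changing the Newton matrix improves the worst-case dependence on the conditioning by at most logarithmic factors (Theorem 13).

To our knowledge, no polynomial lower bound has been published for arbitrary randomized algorithms with this access to the data. The results cover the nonnegative orthant and products of second-order cones.

We do not reach the exponent $1/2$. Our hard operators are monotone but not skew-symmetric, so the theorems limit methods that work for all monotone LCPs, but not methods special to a linear objective. The model also does not allow systems with the transposed operator.

The proof hides a chain of sparse vectors in Gaussian noise. The idea of a chain that is revealed one link at a time goes back to Nemirovski [16], and truncated likelihood ratios for adaptive queries were used in [20]. The new ingredient is that each link depends only on the *absolute value* of the previous one, so a linear system can cross a link only if it predicts the signs. This lets us simulate an exact Newton system of any conditioning by $O(\log r)$ rounds of matrix-vector products.

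Section 2 describes the problem and the model. Section 3 gives the hard problems and the simulation algorithm. Section 4 contains the analysis and the bounds, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1 Euclidean Jordan algebra

We refer to [11] for the following facts. Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. A Jordan frame $c_1,\dots,c_r$ is orthonormal, lies in $\mathcal K$ and sums to $e$. Hence $\iota(\xi)=\sum_i\xi_ic_i$ is an isometry of $\mathbb R^r$ into $\mathcal J$ with
$$\iota^*\mathcal K\subseteq\mathbb R^r_+,\qquad \iota^*e=\mathbf 1,$$
where $\mathbf 1$ is the all-one vector. The spectral absolute value $z\mapsto|z|$ is nonexpansive, because it is the reflection through $\mathcal K$.

Norms of linear maps are operator norms, and $\Pi_V$ is the orthogonal projector onto $V$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants; $c$ and $C$ may change from line to line.

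### 2.2 The problem background

Let $M$ be a monotone linear operator on $\mathcal J$. We consider the problem
$$s-e=M(x-e),\qquad x,s\in\mathcal K,\qquad \langle x,s\rangle=0. \tag{LCP}$$
The pair $(e,e)$ is central and has gap $r$. Any monotone LCP with a known central point takes this form after scaling. An *$\epsilon$-solution* is a pair that satisfies the first two conditions and has $\langle x,s\rangle\le\epsilon r$. Throughout, $0<\epsilon\le1/2$ and $L=\log(1/\epsilon)$.

A full Newton step, from a feasible or an infeasible point, gives the solution of
$$s^+-e=M(x^+-e),\qquad Hx^++s^+=f, \tag{1}$$
where the method chooses $f$ and a monotone operator $H$. For Darvay's square-root direction with Nesterov-Todd scaling point $w$, the second equation is
$$P(w)^{-1}x^++s^+=2\sqrt\mu\,w^{-1},$$
where $P$ is the quadratic representation. The same plane occurs in [18]. Other transformations and predictor steps change only $f$.

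Put
$$y=x^++s^+-2e,\qquad z=x^+-s^+,\qquad Q=(I+M)^{-1}(I-M).$$
This is the classical modulus transformation [5]. We have $4\langle x^+-e,s^+-e\rangle=\|y\|^2-\|z\|^2$, so every $Q$ with $\|Q\|<1$ comes from a monotone $M$. With $\Lambda=(I+H)^{-1}(I-H)$, system (1) becomes
$$z=Qy,\qquad y=\Lambda z+p,\qquad \|\Lambda\|\le1. \tag{2}$$

A *call* consists of any $\Lambda$ with $\|\Lambda\|\le1$ and at most $q$ vectors $p$. The *exact oracle* returns the solution of (2) for each $p$. For $0<\delta\le1/2$, a *$\delta$-oracle* returns a pair with
$$z=Qy,\qquad\|y-\Lambda z-p\|\le\delta\|p\|$$
for each $p$. It keeps the feasibility equation exactly, and its choice of pair may depend on the problem and the history.

An *algorithm* is any measurable randomized rule that makes calls adaptively and then outputs a pair $(x,s)$. It has no other access to $M$, and its computation and memory are unlimited. A right-hand side that depends on an answer belongs to a later call. The choice $\Lambda=-I$ gives products with $M$.

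**Lemma 1** *Any lower bound in this model for $\mathcal K=\mathbb R^r_+$, proved with operators $\|Q\|<1$, holds for every symmetric cone of rank $r$, with operators of the same norm.*

**Proof** Use $\iota Q\iota^*$ on $\mathcal J$. Given a call $(\Lambda,p)$, let $(\bar y,\bar z)$ answer the call $(\iota^*\Lambda\iota,\iota^*p)$ on the orthant. Return
$$z=\iota\bar z,\qquad y=\iota\bar y+(I-\iota\iota^*)(p+\Lambda z).$$
The residual has the same norm. If $(x,s)$ is feasible in $\mathcal J$, then $(\iota^*x,\iota^*s)$ is feasible on the orthant. Since $x-s$ lies in the range of $\iota$,
$$\langle x,s\rangle=\langle\iota^*x,\iota^*s\rangle+\|(I-\iota\iota^*)x\|^2 .$$
Thus $\epsilon$-solutions map to $\epsilon$-solutions. ∎

### 2.3 Probabilistic tools

A $d\times d$ matrix with independent standard Gaussian entries has norm at most $3\sqrt d$, except with probability $e^{-d/2}$ [8]. The next lemma is Talagrand's convex concentration inequality [21], with the median bounded by Markov's inequality.

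**Lemma 2** *Let the random vector $\xi$ consist of $k$ independent blocks, each taking values in a set of diameter at most $2/\sqrt k$. For every fixed orthogonal projector $\Pi$ and $u>0$,*
$$\Pr\Big\{\|\Pi\xi\|>\sqrt{2\,\mathbb E\|\Pi\xi\|^2}+u\Big\}\le2e^{-ku^2/16}.$$

**Lemma 3** *Let $\phi$ be the density of a standard Gaussian vector $g$, and let $0<\tau<1$ and $v\in\mathbb R$. For a unit vector $b$, let $\phi_b$ be the density of $vb+(I-(1-\tau)bb^T)g$. If $b,b'$ are unit vectors and $\rho=\langle b,b'\rangle$, then*
$$\int\frac{\phi_b\phi_{b'}}{\phi}\le\exp\big(|\rho|\,(v^2+\log(1/\tau))\big).$$

**Proof** Put $\theta=1-\tau^2$. By Mehler's formula, or by Gaussian integration in the plane of $b$ and $b'$, the integral equals
$$(1-\theta^2\rho^2)^{-1/2}\exp\frac{v^2\rho}{1+\theta\rho}.$$
We have $\rho/(1+\theta\rho)\le|\rho|$. By convexity in $\rho^2$,
$$-\tfrac12\log(1-\theta^2\rho^2)\le-\tfrac{\rho^2}2\log(1-\theta^2)\le\rho^2\log(1/\tau).\qquad∎$$

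## 3. THE HARD PROBLEMS AND THE SIMULATION ALGORITHM

By Lemma 1 we may work on the orthant. Integers $\ell\ge3$ and $D\ge2$ are called *admissible* if
$$16\ell/L\le D\le50\ell,\qquad C_2\,q\,\ell^2D^2\log r\le r,\qquad r\ge2. \tag{3}$$
Set
$$h=\lceil C_0q\ell\log r\rceil,\qquad k=C_1hD,\qquad N=kD,$$
$$\tau=1/r,\qquad \beta=\sqrt{1-1/D},\qquad\gamma=\beta/(1+\tau).$$
Here $C_0,C_1,C_2$ are large integers, chosen in this order. Then $r$ is large and $\ell N\le r/10$.

Split the coordinates into layers $0,1,\dots,\ell$. Each layer $j\ge1$ consists of $k$ cells of $D$ coordinates. Layer $0$ has the remaining $n_0\ge0.9r$ coordinates. We write $y_j$ for the part of $y$ in layer $j$.

For $j\ge1$, let $b_j\in\mathbb R^N$ have one nonzero entry $\pm1/\sqrt k$ in each cell. All positions and signs are uniform and independent. Define
$$a_j=\frac1\beta\Big(|b_j|-\frac{\mathbf 1}{D\sqrt k}\Big).$$
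This is a unit vector orthogonal to $\mathbf 1$, with mean zero and covariance at most $(2/N)I$.

Let $P_j$ be the projector onto $\{\mathbf 1,a_j\}^\perp$, and let the $G_j$ be independent standard Gaussian $N\times N$ matrices. For $1\le j<\ell$ put
$$B_j=b_{j+1}a_j^T+\frac1{30\sqrt N}\big(I-(1-\tau)b_{j+1}b_{j+1}^T\big)G_jP_j. \tag{4}$$
We call the two terms the *link* and the *noise*. Define $z=Q_0y$ by
$$z_0=0,\qquad z_1=-\gamma\,\frac{\langle\mathbf 1,y_0\rangle}{\sqrt{n_0}}\,b_1,\qquad z_{j+1}=\gamma B_jy_j\quad(1\le j<\ell). \tag{5}$$

We call $Q_0$ *regular* if $\|G_j\|\le3\sqrt N$ for all $j$. This fails with probability at most $r^{-4}$. For regular $Q_0$, each noise term has norm at most $1/10$. Apart from its part proportional to $\tau$, its row and column spaces are orthogonal to those of the link. Hence
$$\|B_j\|\le1+\tau,\qquad \|Q_0\|\le\beta\le1-\frac1{2D}\le1-\frac2r. \tag{6}$$

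For $\delta$-oracles we take $Q=Q_0$. For the exact oracle we take $\epsilon=1/2$ and
$$Q=Q_0+\sigma G,\qquad\sigma=r^{-C_3}, \tag{7}$$
where $G$ is an independent standard Gaussian $r\times r$ matrix and $C_3\ge4$ is large. If $Q_0$ is not regular or $\|G\|>r$, we replace $Q$ by $0$, so that the problem is always monotone. We analyze the unreplaced matrix and add the probability of this event at the end.

We compare Newton algorithms with the following *product game*. A player starts with $b_1$. In round $t=1,\dots,\ell-2$, the player submits at most $q$ vectors $y$, and then receives the products $Q_0y$ together with $b_{t+1}$.

After $t$ rounds the player knows the operator $K_t$ formed by the block that defines $z_1$ in (5) and the scaled links $\gamma b_{j+1}a_j^T$, $j\le t$. It is $\gamma$ times a partial isometry. The player can then imitate a Newton call as follows, treating all right-hand sides in parallel.

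---

**Algorithm: simulation of a Newton call after $t$ rounds**

**Input:** a call $(\Lambda,p)$; an accuracy $\delta$.

**begin**

&emsp;$S:=(I-\Lambda K_t)^{-1}$; $\ \nu:=2\lceil\log_2(r/\delta)\rceil$; $\ y:=Sp$;

&emsp;**repeat** $\nu$ times: $\ y:=S\big(p+\Lambda(Q_0y-K_ty)\big)$;

&emsp;**return** $(y,Q_0y)$;

**end**

---

The algorithm uses $\nu+1$ rounds. Its output is $y=\hat Rp$, where the matrix $\hat R$ depends only on $Q_0,\Lambda,t$ and $\nu$.

## 4. ANALYSIS

We first show that an $\epsilon$-solution predicts the signs of $b_\ell$, and that a player of the game cannot do so. We then show that a player can imitate any algorithm that makes few calls.

### 4.1 What an approximate solution reveals

**Lemma 4** *Let $Q_0$ be regular. Suppose that $Q=Q_0$, or that $\epsilon=1/2$ and $\|Q-Q_0\|\le r^{-3}$. If $(x,s)$ is an $\epsilon$-solution and $z=x-s$, then $z_\ell\ne0$ and $\langle z_\ell,b_\ell\rangle\ge0.4\|z_\ell\|$.*

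**Proof** Define
$$z_0^*=0,\qquad z_j^*=2\sqrt{n_0}\,\gamma^j\beta^{j-1}b_j,\qquad y^*=|z^*|-2\cdot\mathbf 1.$$
Since $B_j\mathbf 1=0$ and $B_j|b_j|=\beta b_{j+1}$, we have $z^*=Q_0y^*$. Let $x^*$ and $s^*$ be the positive and negative parts of $z^*$. By (3),
$$\|z_\ell^*\|^2\ge3.6\,r\,(1+\tau)^{-2\ell}e^{-4\ell/D}\ge3.5\,r\,\epsilon^{1/4}. \tag{8}$$

Put $y=x+s-2\cdot\mathbf 1$, $d_j=\|z_j-z_j^*\|$ and $\eta=\|(Q-Q_0)y\|$. In each layer,
$$\|y_j-y_j^*\|^2-d_j^2=4\langle x_j-x_j^*,s_j-s_j^*\rangle\le4\langle x_j,s_j\rangle .$$
Every block of $Q_0$ has norm at most one. Hence $d_0\le\eta$ and $d_{j+1}\le(d_j^2+4\langle x_j,s_j\rangle)^{1/2}+\eta$. By induction,
$$d_\ell\le2\sqrt{\epsilon r}+(\ell+1)\eta .$$

In the first case $\eta=0$. In the second, monotonicity gives $\langle\mathbf 1,x+s\rangle\le r+\langle x,s\rangle$, so $\|y\|\le4r$ and $\eta\le4r^{-2}$. In both cases (8) and $\epsilon\le1/2$ give $d_\ell\le0.9\|z_\ell^*\|$. The cosine of the angle between $z_\ell$ and $b_\ell$ is therefore at least $\sqrt{1-0.81}>0.4$. ∎

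### 4.2 The product game

Fix a block $B_j$, and write $a=a_j$ and $b=b_{j+1}$. Since $B_j\mathbf 1=0$, we may use Gram-Schmidt and assume that the block receives orthonormal queries $w_1,w_2,\dots\perp\mathbf 1$. There are at most $q\ell$ of them. Let $\alpha$ be the vector with entries $\alpha_i=\langle a,w_i\rangle$.

To *erase* the block means to answer these queries by independent $N(0,I/(900N))$ vectors.

**Lemma 5** *Fix $a$ and $|b|$. Consider an adaptive strategy whose own randomness is independent of $G_j$ and of the signs of $b$. Let $\mathbb P$ be the true law and $\mathbb P_0$ the law with the block erased. Let $E\subseteq\{N\|\alpha\|^2\le h\}$ be an event.*

*(i) If $E$ is determined by the answers and the strategy's randomness, then $\mathbb P(E)\le2e^{Ch^2/k}\,\mathbb P_0(E)^{1/4}$.*

*(ii) If $E$ may also depend on the signs of $b$, then $\mathbb P(E)\le e^{Ch}\,\mathbb P_0(E)^{1/4}$.*

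*The constant $C$ does not depend on $C_0,C_1,C_2$.*

**Proof** Stop the strategy before any query that would make $N\|\alpha\|^2>h$. This does not affect $E$. We may thus assume that always $\|\alpha\|^2\le\omega:=h/N\le1/2$.

*Step 1: whitening the noise.* Put $g_i=G_j(w_i-\alpha_ia)$. The vectors $w_i-\alpha_ia$ have Gram matrix $I-\alpha\alpha^T$. Let $\mathbb P_1$ be the law under which the $g_i$ are instead independent standard Gaussian vectors. For $0<\lambda<1/\omega$ define
$$\mathcal R_\lambda=(1-\lambda\|\alpha\|^2)^{-N/2}\exp\Big(-\frac{\lambda\|\sum_i\alpha_ig_i\|^2}{2(1-\lambda\|\alpha\|^2)}\Big).$$
This is the product of the successive conditional likelihood ratios for the covariance $I-\lambda\alpha\alpha^T$. Each $\alpha_i$ is chosen before $g_i$ is drawn. Hence $\mathbb E_1\mathcal R_\lambda=1$ and $d\mathbb P/d\mathbb P_1=\mathcal R_1$.

Take $\lambda=2/(1+\omega)$ and write $u=\|\alpha\|^2$. Then
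$$\frac{\lambda}{2(1-\lambda u)}\le\frac1{1-u},\qquad 1-\lambda u\le(1-u)^2+2\omega^2 .$$
It follows that $\mathcal R_1^2\le(1+8\omega^2)^{N/2}\mathcal R_\lambda$. By the Cauchy-Schwarz inequality,
$$\mathbb P(E)\le e^{2h^2/N}\,\mathbb P_1(E)^{1/2}. \tag{9}$$

*Step 2: averaging the signs.* Under $\mathbb P_1$, the $i$th answer multiplied by $30\sqrt N$ has the conditional density $\phi_b$ of Lemma 3, with $v=v_i=30\sqrt N\alpha_i$. Let $\mathcal L_b$ be the likelihood ratio of all answers with respect to $\mathbb P_0$.

The number $v_i$ is a function of the earlier answers and the strategy's randomness, and this function does not involve the signs. Moreover,
$$\sum_i\big(v_i^2+\log(1/\tau)\big)\le900h+q\ell\log r\le901h .$$
By Lemma 3, the partial products of $\mathcal L_b\mathcal L_{b'}$, divided by $\exp\big(|\langle b,b'\rangle|\sum_i(v_i^2+\log(1/\tau))\big)$, form a supermartingale under $\mathbb P_0$. Hence
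$$\mathbb E_0[\mathcal L_b\mathcal L_{b'}]\le e^{901h|\langle b,b'\rangle|}. \tag{10}$$

Taking $b'=b$, we obtain (ii) from Cauchy-Schwarz and (9).

For (i), the relevant likelihood ratio is the average $\mathcal L$ of $\mathcal L_b$ over the signs. If $b$ and $b'$ have the same support and independent signs, then $\langle b,b'\rangle$ is the mean of $k$ independent signs. So (10) gives
$$\mathbb E_0\mathcal L^2\le2\exp\big(901^2h^2/(2k)\big).$$
Cauchy-Schwarz, (9) and $k\le N$ now give (i). ∎

Lemma 5 applies to $B_j$ inside the game as long as $b_{j+1}$ has not been revealed. Indeed, no other block depends on $G_j$ or on the signs of $b_{j+1}$, so all other blocks can be counted as part of the strategy. This remains true when other blocks have been erased.

Let $X_j(t)$ be the span of the orthonormalized queries received by $B_j$ in the first $t$ rounds, and put
$$\omega_j(t)=N\|\Pi_{X_j(t)}a_j\|^2 .$$

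**Lemma 6** *For every player, with probability at least $1-r^{-4}$, we have $\omega_j(t)\le h$ whenever $t<j<\ell$.*

**Proof** Take the smallest $t$ for which the assertion fails. Then, for some $j>t$, the event
$$E=\{\omega_{j-1}(t-1)\le h,\ \ \omega_j(t-1)\le h,\ \ \omega_j(t)>h\}$$
occurs. Given the supports, $E$ is determined by the player's randomness and the information received in the first $t-1$ rounds. Neither $b_j$ nor $b_{j+1}$ has been revealed by then.

Erase $B_j$ and then $B_{j-1}$ in these rounds. The player's view becomes independent of $a_j$, and hence so does $X_j(t)$. Conditionally on this subspace,
$$\mathbb E\|\Pi_{X_j(t)}a_j\|^2\le\frac{2q\ell}N\le\frac h{8N}.$$
The $k$ cells of $a_j$ are independent, and each ranges over a set of diameter $\sqrt2/(\beta\sqrt k)\le2/\sqrt k$. Lemma 2 with $u=\frac12\sqrt{h/N}$ bounds the probability of $E$ in the erased game by $2e^{-h/(64D)}$.

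Now apply Lemma 5(i) twice, removing the conditioning by Jensen's inequality. Since $h^2/k=h/(C_1D)$, for large $C_1$ we get
$$\mathbb P(E)\le4e^{2Ch^2/k}\big(2e^{-h/(64D)}\big)^{1/16}\le8e^{-h/(2048D)}.$$
As $h/D\ge C_0(\log r)/50$, this is at most $r^{-5}$. There are at most $\ell^2\le r$ pairs $(j,t)$. ∎

**Lemma 7** *Fix $0\le t\le\ell-2$. For $j\ge t+2$, let $V_j\subseteq\mathbb R^N$ be a subspace of dimension at most $\ell$, determined by the player's view after $t$ rounds and by $|b_1|,\dots,|b_\ell|$. With probability at least $1-2r^{-4}$,*
$$\|\Pi_{V_j}b_j\|\le1/10\qquad\text{for all }j\ge t+2.$$

**Proof** Let $E=\{\omega_{j-1}(t)\le h,\ \|\Pi_{V_j}b_j\|>1/10\}$. With $B_{j-1}$ erased, $V_j$ is independent of the signs of $b_j$. Averaging over these signs gives $\mathbb E\|\Pi_{V_j}b_j\|^2\le\ell/k\le1/800$. Thus $\mathbb P_0(E)\le2e^{-k/6400}$ by Lemma 2.

Since $k\ge C_1h$, Lemma 5(ii) gives $\mathbb P(E)\le r^{-5}$ for large $C_1$. Sum over $j$ and use Lemma 6. ∎

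### 4.3 The inexact Newton step

**Lemma 8** *Suppose that a player chooses $\Lambda$ with $\|\Lambda\|\le1$ after $t$ rounds. With probability at least $1-3r^{-4}$, the matrix $Q_0$ is regular and*
$$\|I-(I-\Lambda Q_0)\hat R\|\le\delta. \tag{11}$$

**Proof** Put $U=Q_0-K_t$ and $W=S\Lambda U$. Then $\hat R=\sum_{i=0}^\nu W^iS$ and $I-\Lambda Q_0=S^{-1}(I-W)$. Therefore
$$I-(I-\Lambda Q_0)\hat R=\Lambda UW^\nu S. \tag{12}$$
Also $\|S\|\le1/(1-\gamma)\le r/2$.

Let $\Pi_1$ and $\Pi_2$ be the projectors onto the kernels of $K_t$ and $K_t^T$, respectively, and put $\Lambda'=\Pi_1S\Lambda\Pi_2$. We claim that $\|\Lambda'\|\le1$. If $w=\Pi_2w$ and $y=S\Lambda w$, then $y=\Lambda(K_ty+w)$ with $K_ty\perp w$. So
$$\|y\|^2\le\|K_ty\|^2+\|w\|^2\le\|y-\Pi_1y\|^2+\|w\|^2,$$
which gives $\|\Pi_1y\|\le\|w\|$ and proves the claim.

Let $A$ have the columns $a_{t+1},\dots,a_{\ell-1}$ and let $B$ have the columns $b_{t+2},\dots,b_\ell$, each placed in its own layer. Both matrices have orthonormal columns. Apply Lemma 7 with $V_j$ equal to the projection of the range of $\Lambda'^TA$ onto layer $j$. The $b_j$ lie in different layers, so with probability at least $1-2r^{-4}$,
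$$\|A^T\Lambda'B\|=\|B^T\Lambda'^TA\|\le1/10. \tag{13}$$

Assume (13) and regularity. By (4),
$$U=U\Pi_1,\qquad\|U-\gamma BA^T\|\le1/10,\qquad\|(I-\Pi_2)U\|\le\tau/10 .$$
Hence $\Pi_1W=\gamma\Lambda'BA^T+\Delta$, where $\|\Delta\|\le1/10+r\tau/20=0.15$. By (13),
$$\|(\Pi_1W)^2\|\le0.1+2(0.15)+0.15^2<1/2 .$$
Since $UW^\nu=U(\Pi_1W)^\nu$ and $\|U\|\le1.1$, the norm of (12) is at most $r2^{-\nu/2}\le\delta$. ∎

### 4.4 The exact Newton step

An exact answer could carry information in arbitrarily distant digits. The perturbation (7) lets the player replace those digits by noise.

Let $\mathcal Y$ be the span of the vectors $y$ in the earlier answers, and put $\Pi=\Pi_{\mathcal Y}$. Those answers determine $Q\Pi$. Define
$$Q_1=Q\Pi+Q_0(I-\Pi),\qquad\Gamma=G(I-\Pi),$$
so that $Q=Q_1+\sigma\Gamma$. The player can multiply by $Q_1$ in one round.

The answer to a right-hand side in $(I-\Lambda Q)\mathcal Y$ is already known. By linearity, we may therefore assume that the right-hand sides are the orthonormal columns of a matrix $F$ and are orthogonal to this space. The answer is then a pair of matrices with $Z=QY$ and $Y=F+\Lambda Z$.

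The player uses $\hat R$ with accuracy $\delta=\sigma$, and refines it to
$$\tilde R=\hat R\big(2I-(I-\Lambda Q_1)\hat R\big).$$
The player computes $\tilde RF$ and draws a matrix $\Xi$ with $r$ independent centered Gaussian rows of covariance $(\tilde RF)^T(I-\Pi)\tilde RF$. The simulated answer is
$$Z=Q_1\tilde R(F+\sigma\Lambda\Xi)+\sigma\Xi,\qquad Y=F+\Lambda Z. \tag{14}$$
All applications of $\hat R$ in this call use the same $K_t$. The call takes $O(\log r)$ rounds.

**Lemma 9** *Fix a regular $Q_0$, the earlier answers and the call. Suppose that (11) holds with $\delta=\sigma$, that $\|Q_1-Q_0\|\le\sigma r$, and that $\Gamma$ is a standard Gaussian map on $\mathcal Y^\perp$. If $C_3$ is large enough, the following two laws of $(Z,\Gamma)$ are within $r^{-4}$ in total variation:*

*(a) draw $\Gamma$ and solve the Newton system exactly;*

*(b) draw $Z$ by (14), and then draw $\Gamma$ from its Gaussian law conditioned on the linear equation $(Q_1+\sigma\Gamma)Y=Z$.*

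**Proof** Below, the exponents in $r^{O(1)}$ are absolute and do not depend on $C_3$.

By (6), $\|Q_1\|\le1-1/r$, so $R=(I-\Lambda Q_1)^{-1}$ has norm at most $r$. For a matrix $\xi$ of the size of $F$, put
$$Y(\xi)=R(F+\sigma\Lambda\xi),\qquad Z(\xi)=Q_1Y(\xi)+\sigma\xi,\qquad\Sigma(\xi)=Y(\xi)^T(I-\Pi)Y(\xi).$$
The exact answer is $(Y(\xi),Z(\xi))$, where $\xi$ solves the affine equation $\xi-\Gamma Y(\xi)=0$. If $F$ has $q'\le r$ columns, the absolute Jacobian of this equation is
$$J=|\det(I-\sigma\Gamma R\Lambda)|^{q'},$$
which is nonzero almost surely.

Since $F^T(I-\Lambda Q_1)\Pi=0$, we have
$$I=F^T(I-\Lambda Q_1)(I-\Pi)RF .$$
Hence $\frac14I\preceq\Sigma(0)\preceq r^2I$.

Let $\phi_\Sigma$ be the density of a matrix with independent $N(0,\Sigma)$ rows. Consider the region $\|\xi\|_F\le r^3$. There $\|\Sigma(\xi)-\Sigma(0)\|\le\sigma r^{O(1)}$, so $\Sigma(\xi)$ is nonsingular. By the Kac-Rice formula [4, Chapter 6], for bounded continuous $\psi\ge0$ supported in this region,
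$$\mathbb E\,\psi(\xi,\Gamma)=\int\mathbb E\big[\psi(\xi,\Gamma)\,J\ \big|\ \Gamma Y(\xi)=\xi\big]\,\phi_{\Sigma(\xi)}(\xi)\,d\xi. \tag{15}$$
On the left, $\xi$ is the solution of the affine equation. On the right, the conditioning is ordinary Gaussian conditioning for fixed $\xi$.

The region has $\phi_{\Sigma(0)}$-measure $1-O(e^{-r})$. On it,
$$\phi_{\Sigma(\xi)}(\xi)/\phi_{\Sigma(0)}(\xi)=1\pm\sigma r^{O(1)}.$$
Under the conditional law in (15), $\|\Gamma\|\le r^4$ except with probability $O(e^{-r})$, and then $J=1\pm\sigma r^{O(1)}$. So law (a) is within $\sigma r^{O(1)}+O(e^{-r})$ of the following law: draw $\xi$ from $\phi_{\Sigma(0)}$, set $Z=Z(\xi)$, and draw $\Gamma$ conditionally as in (b).

It remains to compare two Gaussian laws for $Z$. We have
$$Z(\xi)=Q_1RF+\sigma(I-Q_1\Lambda)^{-1}\xi,$$
whose covariance is at least $\sigma^2I/16$. Formula (14) is the same construction with $\tilde R$ in place of $R$. Now
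$$I-(I-\Lambda Q_1)\tilde R=\big(I-(I-\Lambda Q_1)\hat R\big)^2 .$$
By (6) and (11), $\|\hat R\|\le r$, and the right-hand side has norm at most $(\sigma+\sigma r^2)^2$. Thus $\|\tilde R-R\|\le\sigma^2r^{O(1)}$.

The two means therefore differ by at most $\sigma^2r^{O(1)}$, and the two covariances by at most $\sigma^4r^{O(1)}$. Their total variation distance is at most $\sigma r^{O(1)}$. A large $C_3$ makes the sum of all errors at most $r^{-4}$. ∎

### 4.5 Fixing the parameters

**Lemma 10** *Let $\ell,D$ be admissible. An algorithm that makes at most $m$ calls finds an $\epsilon$-solution with probability at most $1/r$ in each of the following cases:*

*(i) $Q=Q_0$, the oracle is a suitable $\delta$-oracle, and $m\le c\,\ell/\log(r/\delta)$;*

*(ii) $Q$ is given by (7), $\epsilon=1/2$, the oracle is exact, and $m\le c\,\ell/\log r$.*

**Proof** A player runs the algorithm and answers its calls by the simulation algorithm in case (i), and by (14) in case (ii). Each call is allotted the same fixed number of rounds, and the total is at most $\ell-2$.

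Let $(x,s)$ be the output of the simulated run and $z=x-s$. Apply Lemma 7 with $V_\ell=\operatorname{span}(z_\ell)$. It shows that the conclusion of Lemma 4 holds in this run with probability at most $2r^{-4}$. It remains to compare the simulated run with the real one.

(i) Let the oracle return the output of the simulation algorithm whenever its residual is at most $\delta\|p\|$. Otherwise, and after the allotted rounds are exhausted, it returns the exact answer. This is a $\delta$-oracle. By Lemma 8, the two runs coincide except with probability $3mr^{-4}$.

(ii) Let $\mu_i$ be the joint law, in the real run, of the random data defining $Q_0$, the algorithm's randomness, the first $i$ answers and $G$. Let $\mu_i'$ be the corresponding law in the simulated run, where $G$ is drawn from its Gaussian law conditioned on the linear equations $Qy=z$ of those answers. Let $\pi_i$ be the mass of the common part $\mu_i\wedge\mu_i'$. Then $\pi_0=1$.

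Remove from this common part the states in which a hypothesis of Lemma 9 fails for the next call. Regularity or (11) fails with $\mu_i'$-probability at most $3r^{-4}$, by Lemma 8. The bound $\|Q_1-Q_0\|\le\sigma r$ fails with $\mu_i$-probability at most $e^{-r/2}$. Lemma 9 applies to the remaining states, and so
$$\pi_{i+1}\ge\pi_i-5r^{-4}.$$
Hence the two runs are within $5mr^{-4}$ in total variation.

In both cases we apply Lemma 4 and add the probability that $Q$ was replaced by $0$. Since $m\le\ell\le\sqrt r$, the probability of success is at most $1/r$. ∎

### 4.6 Complexity bounds

In the following theorems, $\mathcal K$ is any symmetric cone of rank $r\ge2$, each call has at most $q$ right-hand sides, and $m\ge1$. The hard distribution does not depend on the algorithm. By averaging, every algorithm has a fixed problem on which its probability of success is at most $1/r$.

**Theorem 11** *Suppose that*
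$$m\le c\,\frac{(r/q)^{1/4}}{\log^{5/4}r}.$$
*There is a distribution of monotone problems (LCP) on which every randomized algorithm making at most $m$ calls to the exact oracle finds a feasible pair with $\langle x,s\rangle\le r/2$ with probability at most $1/r$.*

**Proof** Take $\epsilon=1/2$, $\ell=\lfloor c'(r/(q\log r))^{1/4}\rfloor$ and $D=24\ell$, where $c'$ is a small constant. If $c$ is small relative to $c'$, then $m\ge1$ forces $\ell\ge3$, and (3) holds. Apply Lemmas 10(ii) and 1. ∎

**Theorem 12** *Let $0<\epsilon,\delta\le1/2$, and suppose that*
$$m\le\frac{c}{\sqrt{\log r}\,\log(r/\delta)}\ \min\Big\{\frac rq,\ \sqrt{\frac rq}\,\log\frac1\epsilon\Big\}^{1/2}.$$
*There are a distribution of monotone problems (LCP) and a $\delta$-oracle for which every randomized algorithm making at most $m$ calls finds an $\epsilon$-solution with probability at most $1/r$.*

**Proof** Denote the minimum by $T$. Take $\ell=\lfloor c'\sqrt{T/\log r}\rfloor$ and $D=2+\lfloor16\ell/L\rfloor$. As before, $\ell\ge3$. We have $16\ell/L\le D\le50\ell$ and
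$$\ell D\le2\ell+16\ell^2/L\le Cc'\sqrt{r/(q\log r)} .$$
So (3) holds for small $c'$. Apply Lemmas 10(i) and 1. ∎

The last theorem compares arbitrary algorithms with the modulus iteration [5], which never changes the Newton matrix.

**Theorem 13** *Let $\kappa\ge4$ and $\delta=1/(4\kappa)$, and consider the problems with $\|Q\|\le1-1/\kappa$.*

*(i) With any $\delta$-oracle, $O(\kappa\log(\kappa r/\epsilon))$ calls with $H=I$ and one right-hand side give an $\epsilon$-solution.*

*(ii) Suppose that $r\ge Cq\kappa^4L^2\log r$ and $m\le c\,\kappa L/\log r$. There are a distribution of such problems and a $\delta$-oracle for which every randomized algorithm making at most $m$ calls finds an $\epsilon$-solution with probability at most $1/r$.*

**Proof** (i) The map $y\mapsto|Qy|-2e$ contracts by the factor $1-1/\kappa$. Its fixed point $y^*$ gives a solution $(x^*,s^*)$ of (LCP), and $\|y^*\|\le2\kappa\sqrt r$.

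Start from $(y,z)=(0,0)$. Call the oracle with $\Lambda=0$ and $p=|z|-2e-y$, and add the answer to $(y,z)$. The relation $z=Qy$ is preserved. Since $\|p\|\le2\|y-y^*\|$, each call multiplies $\|y-y^*\|$ by at most $1-1/(2\kappa)$.

Once $\|y-y^*\|\le\eta<1$, the corresponding $x$ and $s$ are within $\eta$ of $x^*$ and $s^*$. The pair $(1-\eta)(x,s)+\eta(e,e)$ is then feasible and has gap $O(\eta\kappa^2r)$. Take $\eta=c\epsilon/\kappa^2$.

(ii) Take $D=\lfloor\kappa/2\rfloor$ and $\ell=\lfloor DL/16\rfloor$. The hypotheses make these numbers admissible, and (6) gives $\|Q\|\le1-1/\kappa$. Since $\log(r/\delta)=O(\log r)$, Lemmas 10(i) and 1 apply. ∎

## 5. CONCLUSION

For monotone LCPs over any symmetric cone, an algorithm that sees the data only through Newton systems needs a number of them that is polynomial in the rank. No transformation of the centering equation, choice of scaling, predictor-corrector rule or use of randomness avoids this. With slightly inexact solves and $\log(1/\epsilon)\le\sqrt r$, the gain over $O(\sqrt r\log(1/\epsilon))$ is at most quadratic, up to logarithms.

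Two questions remain open. The first is where the randomized exponent lies between $1/4$ and $1/2$. The second is whether the bounds proved here hold for linear objectives, or when transposed systems are allowed. Our construction does not settle this, because products with $Q^TQ$ would separate the links from the weaker noise.
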